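\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\St}{\mathcal S}
\newcommand{\comp}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ball}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\reg}{\mathrm{Reg}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Var}{Var}

\title{Instance-Optimal Regret Exponents for\\ Decision Making with Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of instance-optimal regret compares algorithms that are consistent, meaning that their regret is sub-polynomial on every instance. We show that no such algorithm need exist when the environment has a hidden state, and we develop a theory for this case. We consider partially observable Markov decision processes (POMDPs) with positive transition-observation probabilities, learned from one trajectory, in any countable union of real-analytic families. We assume no observability, identifiability, gap or margin condition.

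We design one algorithm whose regret on \emph{every} instance $f$ is $O(\ln^4 n)\cdot(1+\comp(f,n))$. Here $\comp(f,n)$ is the local minimax regret of a learner who is told $f$ up to statistical precision. We also determine how rare hard instances are. In a class of dimension $d$, the instances on which the algorithm has regret exponent at least $\beta$ form a set of Hausdorff dimension at most $d-2\beta$, for all $\beta\in(0,1/2]$ at once. This is sharp: on a class with two hidden states, no algorithm does better for any $\beta\in(0,1/2)$. The key step shows that the curvature of the optimal average reward controls how a near-optimal policy reacts to model error, however slowly that policy mixes.
\end{abstract}

\section{Introduction}

Minimax regret describes the hardest instances of a decision making problem \citep{foster}. Instance-dependent analysis starts from the belief that most instances are much easier, and asks for an algorithm that pays only for the difficulty of the instance it faces.

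For problems with finitely many decisions and independent rounds, \citet{dongma} pursue this goal in great generality, following \citet{lai} and \citet{graves}. Their algorithm guesses the instance, tests the guess, and commits to one decision. Its regret is logarithmic, with a constant given by the cost of the test. It is compared with all \emph{consistent} algorithms, those with regret $o(n^p)$ for every $p>0$ on every instance.

Many problems have a hidden state that persists for an unbounded time. The learner then chooses among infinitely many history-dependent policies, and an arbitrarily small change of the instance can change the best one. We show that the classical framework can be empty here. Even with two hidden states, every algorithm has regret close to $\sqrt n$ on some \emph{fixed} instance, at infinitely many horizons. This raises three questions. What makes an instance hard? Can one algorithm adapt to the hardness of every instance? How many instances are hard?

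We answer them for analytic classes of POMDPs with positive probabilities.
\begin{enumerate}
\item Hardness comes from the curvature of the optimal average reward, as a function of the instance, at scales down to $n^{-1/2}$. Curvature forces regret on a learner who already knows the instance to that precision (Theorem~\ref{thm:lower}).
\item One algorithm matches such a learner on every instance and at every horizon, up to a factor $C_f\ln^4n$ (Theorem~\ref{thm:main}). No instance is excluded, including those with tied optimal policies or unidentifiable parameters.
\item For this algorithm, the instances with regret exponent at least $\beta$ have codimension at least $2\beta$ (Theorem~\ref{thm:dim}). The codimension $2\beta$ is optimal (Theorem~\ref{thm:hard}).
\end{enumerate}

The algorithm, Test-to-Track, repeats three steps over epochs of growing length. A short likelihood ratio test selects one of countably many \emph{cells}. Within a cell, optimal play reveals exactly the parameters on which its own performance depends. The algorithm estimates these parameters by maximum likelihood with a penalty on curvature. It then follows an optimal policy of the estimate.

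The results concern the dependence on $n$. We do not bound the constants $C_f$, and we make no claim of computational efficiency.

\subsection{Additional Related Works}

\paragraph{Instance-optimal analysis.}
\citet{wagenmaker} give a non-asymptotic version of the logarithmic theory, and \citet{boone} give the logarithmic lower bound for fully observed communicating MDPs. Our benchmark follows the local minimax approach of \citet{cai} and \citet{chatterjee}; see \citet{simchowitz} for its use in linear control. Regret exponents between $0$ and $1/2$ are known to arise in minimax bounds, under margin conditions \citep{goldenshluger} and on fixed parameter sets in linear control \citep{liu}.

\paragraph{Learning POMDPs from one trajectory.}
With positive transitions and rank conditions, \citet{xiong} obtain regret $\tilde O(n^{2/3})$ and \citet{russoa,russob} obtain $\tilde O(\sqrt n)$. These bounds have explicit constants, but their exponent does not adapt to the instance. \citet{jafarnia} obtain $O(\ln n)$ for finite classes in which every history separates every two models. \citet{hira} study bandits with hidden states against the best single arm. We know of no earlier bound in this setting that matches the local minimax exponent on every instance, or that gives the dimension of the hard instances.

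\paragraph{Borrowed ideas.}
For \emph{convex} functions, the dimension bound that corresponds to Theorem~\ref{thm:dim} is due to \citet{buczolich}. The optimal average reward need not be convex in the instance, and Lemma~\ref{lem:key} is our substitute for convexity. Its dyadic variance recursion is in the spirit of \citet{maxwell} and \citet{peligrad}. Our first step combines a likelihood ratio test, as in \citet{dongma}, with the rule of selecting the first unrejected hypothesis \citep{cover,dembo}. The estimator is a penalized likelihood in the style of \citet{barron}. The construction of cells adapts the minimal subspace argument of \citet{furstenberg}. The passage from average-case to fixed-instance lower bounds follows \citet{antos}.

\section{Setup and Notations}\label{sec:setup}

\paragraph{Additional notations.}
We write $|\cdot|$ for the Euclidean norm, $\ball_t$ for the closed ball of radius $t$ about the origin, and $x^{\pm}=\max\{\pm x,0\}$. A \emph{dyadic} number is an integer power of $2$. Constants $c,C>0$ may change from line to line and never depend on the horizon.

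\paragraph{Decision making with hidden states.}
Fix a finite action set $\A$, a finite observation set $O$ with $|O|\ge2$, and a known reward $R:\A\times O\to[0,1]$. An \emph{instance} $f$ consists of a finite set $\St$ of hidden states and matrices $M_{a,o}\in\R^{\St\times\St}$ with positive entries and $\sum_oM_{a,o}\one=\one$. In state $s$, action $a$ produces observation $o$ and next state $s'$ with probability $M_{a,o}(s,s')$. The learner sees only $o$ and earns $R(a,o)$.

No resets are assumed. They can be modeled by an observation that ends an episode and redraws the state. That case is an interactive decision making problem in the sense of \citet{foster}, with infinitely many decisions.

A \emph{belief} $b$ is a distribution on $\St$, written as a row vector. Its Bayes update is $b^{a,o}=bM_{a,o}/(bM_{a,o}\one)$. Let $\reg_{f,n}(b)$ be the best expected $n$-round reward of a policy that knows $f$ and the initial belief $b$, minus that of the algorithm. The regret and the \emph{regret exponent} are
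\[
\reg_{f,n}=\sup_b\reg_{f,n}(b),\qquad \ex(f)=\limsup_{n\to\infty}\frac{\ln(1+\reg_{f,n})}{\ln n}.
\]

A \emph{past} is a left-infinite sequence of pairs $(a,o)$. Pasts form a compact space $Z$ in the product topology. We write $zx$ for the past $z$ followed by the finite word $x$.

An \emph{analytic family} is a set of instances with a common state space whose entries are real-analytic functions of $\theta$, where $\theta$ ranges over a connected open subset of some $\R^d$, $d\ge0$. We identify $\theta$ with its instance.

The following facts are standard; see \citet{hsu} and \citet{han} for related statements. Appendix~\ref{app:helper} gives a proof.

\begin{lemma}\label{lem:basic}
Suppose all entries of $f$ are at least $\epsilon>0$, and let $B=1/\epsilon$.
\begin{enumerate}[label=(\alph*)]
\item There are $\rho(f)\in[0,1]$ and a function $h_f$ from beliefs to $[0,B]$ such that
\begin{equation}\label{eq:bellman}
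\rho(f)+h_f(b)=\max_a\sum_o(bM_{a,o}\one)\big[R(a,o)+h_f(b^{a,o})\big].
\end{equation}
Define the \emph{loss} of a policy over $m$ rounds as $m\rho(f)$ minus its expected reward. From any belief, the loss is at least $-B$ and differs from the regret by at most $B$.
\item There is a unique continuous map $b_f$ from pasts to beliefs with $b_f(z(a,o))=b_f(z)^{a,o}$. Its entries are at least $\epsilon$. In an analytic family, $\theta\mapsto b_\theta$ is a $C^\infty$ map into $C(Z,\R^{\St})$.
\item Fix a policy, a belief $b$ and a past $z$. The probability of any event from $b$ is at most $B$ times its probability from $b_f(z)$. The same comparison holds for the quantity $\mathrm{loss}+B$.
\end{enumerate}
\end{lemma}

To start \emph{from the past $z$} means to start from $b_f(z)$. The law of the interaction is then determined by the \emph{predictions} $p_f(o\mid z,a)=b_f(z)M_{a,o}\one$. We compare instances by the pseudometric
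\[
\dist(f,g)=\sup_{z,a,o}\big|p_f(o\mid z,a)-p_g(o\mid z,a)\big|.
\]
Instances at distance zero are \emph{equivalent}. By Lemma~\ref{lem:basic}(a), they have the same optimal average reward $\rho$.

\paragraph{Analytic classes.}
The learner knows an \emph{analytic class} $\F$, that is, a countable union of analytic families. Examples are all instances with a given number of states, all instances with any number of states, all instances given by a positive transition matrix and a positive emission matrix, and any countable class. For a set of instances, $\dim$ denotes Hausdorff dimension with respect to $\dist$. Thus $\dim\F$ does not count redundant parameters.

A \emph{chart} is an analytic family, with members in $\F$, defined on a neighborhood of $\ball_4\subset\R^d$. In a chart, $1/B$ denotes the smallest entry over $\ball_4$, and constants may depend on the chart. By Lemma~\ref{lem:basic}(b), the predictions are bounded below on $\ball_4$. Their first two derivatives in $\theta$ are jointly continuous in $(\theta,z)$ and bounded there. Hence the laws of $\ell$ rounds of any policy, from any past, satisfy
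\begin{equation}\label{eq:chi}
1+\chi^2(P_{\theta+v}\,\|\,P_\theta)\le(1+C|v|^2)^\ell\le e^{C\ell|v|^2}.
\end{equation}

\section{Main Results}

Section~\ref{sec:lower} defines the complexity of an instance and states the lower bounds. Section~\ref{sec:upper} gives the algorithm and its guarantees.

\subsection{Complexity Measure and Regret Lower Bounds}\label{sec:lower}

We first show that polynomial regret on fixed instances is unavoidable.

\begin{theorem}\label{thm:hard}
For every $d\ge1$ there is an analytic class $\F$ with two hidden states, two actions and $\dim\F=d$ such that every algorithm satisfies
\[
\dim\{f\in\F:\ex(f)\ge\beta\}\ge d-2\beta\qquad\text{for all }\beta\in(0,1/2).
\]
This holds even if the algorithm knows the horizon. In particular, no algorithm is consistent on $\F$.
\end{theorem}

We therefore need a benchmark that does not refer to consistent algorithms. Fix any past $z_0$. The \emph{complexity} of $f$ is
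\begin{equation}\label{eq:comp}
\comp(f,n)=\max_{m\le n}\ \inf_{\text{algorithms}}\ \sup\big\{\reg_{g,m}(b_g(z_0)):g\in\F,\ \dist(f,g)\le m^{-1/2}\big\}.
\end{equation}
The algorithm in Eq.~\eqref{eq:comp} may be designed for $f$ and $m$. It has to work only on instances within $m^{-1/2}$ of $f$, which is the statistical precision of $m$ observations. Thus $\comp(f,n)$ charges nothing for finding $f$ or for ruling out distant alternatives.

We relate $\comp$ to the geometry of $\rho$. In a chart, for a unit vector $e$, define the second difference
\[
D_u(\theta,e)=\frac{\rho(\theta+ue)+\rho(\theta-ue)-2\rho(\theta)}{u^2}.
\]
For $\theta\in\ball_1$ and $J\ge1$, the \emph{curvature} down to scale $2^{-J}$ is
\begin{equation}\label{eq:Lambda}
\Lambda_J(\theta)=J^2+\min_{(e_1,\dots,e_d)}\ \max_{i\le d}\ \max_{0\le j\le J}D_{2^{-j}}(\theta,e_i)^+ .
\end{equation}
The minimum is over orthonormal bases, and $\Lambda_J=J^2$ if $d=0$. We will see that $\rho$ is Lipschitz on $\ball_4$, so $\Lambda_J$ is continuous and at most $C2^J$.

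\begin{theorem}\label{thm:lower}
For every chart there is $C$ such that, for all $\theta\in\ball_1$ and $J\ge1$,
\[
1+\comp(\theta,4^{J-1})\ge\frac{\Lambda_J(\theta)}{CJ^2}.
\]
\end{theorem}

Both lower bounds are proved in Appendix~\ref{app:lower}.

\subsection{Instance-Optimal Algorithms}\label{sec:upper}

Our main theorem says that one algorithm competes with all the specialized algorithms in Eq.~\eqref{eq:comp}.

\begin{theorem}\label{thm:main}
Let $\F$ be an analytic class. For every $f\in\F$ there is $C_f<\infty$ such that Algorithm~1 satisfies
\[
\reg_{f,n}\le C_f\,(\ln n)^4\,\big(1+\comp(f,n)\big)\qquad\text{for all }n\ge2 .
\]
\end{theorem}

The same algorithm attains the dimension bound of Theorem~\ref{thm:hard} in every class.

\begin{theorem}\label{thm:dim}
Let $\F$ be an analytic class. Algorithm~1 has $\ex(f)\le1/2$ for every $f\in\F$, and
\[
\dim\{f\in\F:\ex(f)\ge\beta\}\le\dim\F-2\beta\qquad\text{for all }\beta\in(0,1/2].
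\]
A negative right-hand side means that the set is empty.
\end{theorem}

On the class of Theorem~\ref{thm:hard}, the smallest achievable dimension is therefore exactly $d-2\beta$ for every $\beta\in(0,1/2)$.

The algorithm uses two notions, plans and cells.

\paragraph{Plans.}
A \emph{plan} $\omega=(z,\tau,G)$ consists of a past $z$, a deterministic policy $\tau:O^*\to\A$ on finite observation words, and a potential $G:O^*\to\R$. We write $\omega w$ for the plan that remains after the word $w$ is observed. Its past is $z$ extended by the actions and observations so far, and its other components are $\tau(w\,\cdot)$ and $G(w\,\cdot)$. Let $z(\omega)$, $a(\omega)$ and $G(\omega)$ be the past, first action and initial potential of $\omega$. Put $p_\theta(o\mid\omega)=p_\theta(o\mid z(\omega),a(\omega))$. Let $V_\ell(\theta,\omega)$ be the expected reward of $\tau$ over $\ell$ rounds under $\theta$, starting from $z$.

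For $K\ge B$, we call $\omega$ a \emph{$K$-plan for $\theta$} if, for all $w,o,o'$,
\begin{equation}\label{eq:plan}
\begin{gathered}
0\le G(w)\le K,\qquad |G(wo)-G(wo')|\le B,\\
\rho(\theta)+G(w)=\sum_op_\theta(o\mid\omega w)\big[R(\tau(w),o)+G(wo)\big].
\end{gathered}
\end{equation}
Then each $\omega w$ is also a $K$-plan. A $B$-plan is called \emph{optimal}. Acting greedily in Eq.~\eqref{eq:bellman}, with potential $h_\theta$, gives an optimal plan from any past.

\paragraph{Cells.}
A \emph{cell} consists of a chart, a splitting $\theta=(y,\zeta)\in\R^r\times\R^{d-r}$, an integer $N$, a nonempty compact set $E\subset\ball_1$, and an optimal plan $\omega_\theta$ for each $\theta\in E$. We require the following for every $\theta\in E$ and $w\in O^*$.
\begin{enumerate}[label=(C\arabic*)]
\item On $\ball_4$, the functions $\theta'\mapsto p_{\theta'}(o\mid\omega_\theta w)$ depend only on $y'$.
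\item For all $\theta_1,\theta_2\in E$ there are a word $w'$ of length less than $N$ and an observation $o$ with
\[
\big|p_{\theta_1}(o\mid\omega_\theta ww')-p_{\theta_2}(o\mid\omega_\theta ww')\big|\ge|y_1-y_2|/N .
\]
\end{enumerate}
So the plans of a cell are unaffected by $\zeta$, and they keep producing information about $y$.

\begin{proposition}\label{prop:cells}
Every analytic class has a sequence of cells $E_1,E_2,\dots$, in charts with at most $\dim\F$ parameters, such that each $f\in\F$ is equivalent to a point of some $E_j$.
\end{proposition}

For a cell $E$, define a finite net $\mathcal N_J(E)$ as follows. Tile $\R^r$ by closed cubes of side $2^{-J}$. For each cube, among the points of $E$ whose $y$ lies in it, keep one that minimizes $\Lambda_J$, if there is any. Also fix a sequence $g_1,g_2,\dots$ that is dense in $(\F,\dist)$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Test-to-Track
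\smallskip\hrule\smallskip
\noindent For epochs $J=1,2,\dots$:
\begin{description}
\item[Step 1: Testing.] Play $J^2$ uniformly random actions. Let $L_g$ be the likelihood of the resulting observations under $g$, computed from the past $z_0$. Let $Q=\sum_i2^{-i}L_{g_i}$. Let $j_J$ be the least $j\le J$ with $\max_{\theta\in E_j}L_\theta>4^{-J}Q$, or $1$ if there is none.
\item[Step 2: Estimation.] If $J\ge2$ and $j_J=j_{J-1}$, let $L'_\theta$ be the likelihood of the observations from Step 3 of epoch $J-1$, computed from the past of the plan used there. Choose
\begin{equation}\label{eq:mle}
\hat\theta\in\operatorname*{argmax}_{\theta\in\mathcal N_J(E_{j_J})}\ L'_\theta\big/\Lambda_J(\theta)^4 .
\end{equation}
Otherwise choose any $\hat\theta\in\mathcal N_J(E_{j_J})$.
\item[Step 3: Exploitation.] Follow the policy of $\omega_{\hat\theta}$ for $4^J$ rounds.
\end{description}
\hrule\medskip

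Theorem~\ref{thm:main} compares the regret at $f$ with the worst case in a shrinking neighborhood of $f$. A comparison at $f$ alone is impossible. Indeed, listing $\{f\}$ as the first cell gives $\ex(f)=0$ by Eq.~\eqref{eq:upper} below, and preserves both theorems. An algorithm that matched all these variants pointwise would be consistent, contrary to Theorem~\ref{thm:hard}.

\section{Proof Sketches of the Main Results}

We first state the lemma on which both the upper and the lower bound rest. We then outline how it is used. Complete proofs are in the appendices.

\subsection{The Sensitivity of a Plan}

Fix a chart, a point $\theta\in\ball_4$, a unit vector $e$ and $K\ge B$. For a $K$-plan $\omega$ for $\theta$, let $\omega_t$ be the plan that remains after $t$ rounds, and put
\[
\phi(\omega)=\sum_o\nabla p_\theta(o\mid\omega)\big[R(a(\omega),o)+G(\omega o)\big],\qquad X_\ell=\sum_{t<\ell}\phi(\omega_t).
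\]
To first order, moving the instance by $v$ changes the reward by $v\cdot X_\ell$. The move also changes the law of $X_\ell$, so we must control the fluctuations
\[
\sigma_\ell=\sup_\omega\sqrt{\Var^\omega_\theta(e\cdot X_\ell)/\ell},\qquad
\kappa_\ell=\sup_{\omega,\omega'}\ e\cdot\big(\E^\omega_\theta X_\ell-\E_\theta^{\omega'}X_\ell\big)/\sqrt\ell .
\]
The suprema are over $K$-plans for $\theta$. A policy can store information in its own actions for arbitrarily long, so mixing arguments do not bound these quantities. Curvature does.

\begin{lemma}\label{lem:key}
Let $J\ge1$, $\delta=2^{-J}\le\eta\le1$ and $\theta\pm\eta e\in\ball_4$. Let $M\ge KJ^2$, and suppose $D_u(\theta,e)\le M$ for all dyadic $u\in[\delta,\eta]$. Then for all dyadic $\ell\in[1,4^J]$,
\[
\sigma_\ell+\kappa_\ell\le C\Big(J\sqrt{KM}+1/\eta+D_\delta(\theta,e)^+\,\delta\sqrt\ell\Big),
\]
where $C$ depends only on the chart.
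\end{lemma}

The idea is as follows. If two plans had very different values of $\E[e\cdot X_\ell]$, we could use one at $\theta+ue$ and the other at $\theta-ue$. Together they would earn more than the bound on $D_u$ allows.

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}

Take the scale $\delta$ with the largest second difference $M$. Consider an algorithm with regret $\Gamma$ at $\theta$ and at $\theta\pm\delta e$, over a small multiple of $\delta^{-2}$ rounds. After a truncation, it is a mixture of $K$-plans with $K=O(1+\Gamma)$. Its reward follows $\rho$ at all three points, so it must bend as much as $\rho$ does. Lemma~\ref{lem:key} limits how much it can bend. This gives $M\le CJ\sqrt{KM}$, and hence $K\ge cM/J^2$.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

Fix $f$. Let $E_{j^\star}$ be the first cell that contains a point $\theta^\star=(y^\star,\zeta^\star)$ equivalent to $f$.

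\paragraph{Step 1: Testing.}
There are finitely many earlier cells, and each is at positive distance from $f$. A short test rejects them.

\begin{lemma}\label{lem:test}
From any initial belief, $\Pr(j_J\ne j^\star)\le C_f4^{-J}$.
\end{lemma}

\paragraph{Step 2: Estimation.}
By (C2), exploitation alone estimates $y^\star$ at nearly the parametric rate. The penalty keeps the estimate from being much more curved than the truth.

\begin{lemma}\label{lem:est}
Condition on the history before Step 3 of epoch $J-1$, and suppose $j_{J-1}=j^\star$. Let $\hat\theta=(\hat y,\hat\zeta)$ be the maximizer in Eq.~\eqref{eq:mle} for the cell $E_{j^\star}$. Then
\[
\E\Big[\big(\Lambda_J(\theta^\star)+\Lambda_J(\hat\theta)\big)\big(1+4^J|\hat y-y^\star|^2\big)\Big]\le C_f\,J\Lambda_J(\theta^\star).
\]
\end{lemma}

\paragraph{Step 3: Exploitation.}
The loss from using the wrong plan is quadratic in the error in $y$. The error in $\zeta$ does not matter.

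\begin{lemma}\label{lem:stable}
For $\theta=(y,\zeta)$ and $\theta'=(y',\zeta')$ in one cell, and $m=4^J$,
\[
m\rho(\theta)-V_m(\theta,\omega_{\theta'})\le C\big(\Lambda_J(\theta)+\Lambda_J(\theta')\big)\big(1+m|y-y'|^2\big).
\]
\end{lemma}

Summing over epochs gives
\begin{equation}\label{eq:upper}
\reg_{f,n}\le C_f\,J^2\Lambda_J(\theta^\star),\qquad J=\lfloor\log_4n\rfloor+1 .
\end{equation}
Theorem~\ref{thm:lower} turns this into Theorem~\ref{thm:main}. The details are in Appendix~\ref{app:upper}.

\paragraph{Existence of cells.}
An optimal plan is informative only in some parameter directions. We show that, at a generic point, these directions are spanned by gradients of predictions after \emph{eventually periodic} pasts. There are countably many such pasts, so countably many coordinate systems suffice. The non-generic points lie in families with fewer parameters, and we handle them by induction (Appendix~\ref{app:cells}).

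\subsection{Proof Sketch of Theorem~\ref{thm:dim}}

Along a line, second differences of $\rho$ telescope, so their positive and negative parts have nearly the same total. Lemma~\ref{lem:key} bounds the negative part by the \emph{square root} of a maximal function, up to factors of $J$. Hence both totals are $O(J^2)$, much as if $\rho$ were convex. So about $\delta^{2\beta-1}$ intervals of length $\delta$ suffice to cover the points of the line with $D_\delta>\delta^{-2\beta}$. Averaging over directions turns this count into the bound $d-2\beta$ (Appendix~\ref{app:dim}).

\section{Conclusion}

With hidden states, a fixed instance can have polynomial regret. One algorithm nevertheless matches the local minimax exponent on every instance, and the instances with exponent at least $\beta$ have codimension at least $2\beta$. We leave three questions open.
\begin{enumerate}
\item What is the smallest power of $\ln n$ in Theorem~\ref{thm:main}?
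\item Can positivity be weakened to the existence of a bounded solution of Eq.~\eqref{eq:bellman}?
\item For which classes can $C_f$ be bounded explicitly, by an algorithm that is efficient given a planning oracle?
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

We first derive four estimates that hold for every $K$-plan for $\theta$, without the hypotheses of the lemma. All parameters lie in $\ball_4$.

Predictions sum to one, so a common constant can be subtracted from the brackets in the definition of $\phi$. By Eq.~\eqref{eq:plan}, these brackets differ from one another by at most $B+1$. Hence $|\phi|\le C$, and Taylor's theorem gives
\[
\sum_op_{\theta+v}(o\mid\omega)\big[R(a(\omega),o)+G(\omega o)\big]=\rho(\theta)+G(\omega)+v\cdot\phi(\omega)+O(|v|^2).
\]
The constants do not depend on $K$. Summing along a trajectory under $\theta+v$,
\begin{equation}\label{eq:expand}
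V_\ell(\theta+v,\omega)=\ell\rho(\theta)+v\cdot\E^\omega_{\theta+v}X_\ell+O(K+\ell|v|^2).
\end{equation}
The left side is at most $\ell\rho(\theta+v)+B$. Letting $\ell\to\infty$ shows that $\rho$ is Lipschitz on $\ball_4$.

If $\ell|v|^2\le1$, Cauchy--Schwarz and Eq.~\eqref{eq:chi} give
\begin{equation}\label{eq:change}
\big|e\cdot(\E^\omega_{\theta+v}X_\ell-\E^\omega_\theta X_\ell)\big|\le\sqrt{\chi^2}\cdot\sigma_\ell\sqrt\ell\le C|v|\ell\sigma_\ell .
\end{equation}
Now let $\ell u^2\le1$. Adding Eq.~\eqref{eq:expand} for $v=\pm ue$ and using Eq.~\eqref{eq:change},
\begin{equation}\label{eq:bend}
\big|V_\ell(\theta+ue,\omega)+V_\ell(\theta-ue,\omega)-2\ell\rho(\theta)\big|\le C(K+\ell u^2\sigma_\ell).
\end{equation}
Next use a plan $\omega$ at $\theta+ue$ and another plan $\omega'$ at $\theta-ue$. Their rewards sum to at most $2\ell\rho(\theta)+\ell u^2D_u+2B$, where $D_u=D_u(\theta,e)$. The same two equations give
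\[
u\,e\cdot\big(\E^\omega_\theta X_\ell-\E^{\omega'}_\theta X_\ell\big)\le\ell u^2D_u+C(K+\ell u^2+\ell u^2\sigma_\ell).
\]
Therefore
\begin{equation}\label{eq:kappa}
0\le\kappa_\ell\le\frac{CK}{u\sqrt\ell}+u\sqrt\ell\,\big(D_u+C+C\sigma_\ell\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Split $e\cdot X_{2\ell}$ into two halves and condition on the first $\ell$ rounds. The conditional mean of the second half lies in a fixed interval of length $\kappa_\ell\sqrt\ell$. Its conditional variance is at most $\ell\sigma_\ell^2$. So the total variance is at most $\ell(\sigma_\ell+\kappa_\ell)^2+\ell\sigma_\ell^2$, and
\begin{equation}\label{eq:rec}
\sigma_{2\ell}\le\sigma_\ell+\kappa_\ell,\qquad\sigma_1=0 .
\end{equation}

For dyadic $\ell\le4^J$, let $u$ be the larger of $\delta$ and the largest dyadic number not exceeding $\sqrt{K/(M\ell)}$. Then
\[
\tfrac12\sqrt{K/M}\le u\sqrt\ell\le\max\{\sqrt{K/M},\,\delta\sqrt\ell\}\le1,\qquad\sqrt{K/M}\le1/J.
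\]

\emph{Case 1: $u>\eta$.} Then $u>\delta$, so $\sqrt\ell<1/\eta$. We use the trivial bound $\kappa_\ell\le C\sqrt\ell$. Its sum over all such dyadic $\ell$ is at most $C/\eta$.

\emph{Case 2: $u\le\eta$.} Either $u=\delta$, or $u\sqrt\ell\le\sqrt{K/M}$ and $D_u\le M$. In both cases Eq.~\eqref{eq:kappa} gives
\[
\kappa_\ell\le C\sqrt{KM}+D_\delta^+\delta\sqrt\ell+C\big(1/J+\delta\sqrt\ell\big)\sigma_\ell .
\]

There are $2J+1$ values of $\ell$. Thus $\kappa_\ell\le\alpha_\ell+\gamma_\ell\sigma_\ell$ with nonnegative coefficients such that $\sum_\ell\gamma_\ell\le C$ and
\[
\sum_{\ell'\le\ell}\alpha_{\ell'}\le C\big(J\sqrt{KM}+1/\eta+D_\delta^+\delta\sqrt\ell\big).
\]
By Eq.~\eqref{eq:rec}, $\sigma_{2\ell}\le(1+\gamma_\ell)\sigma_\ell+\alpha_\ell$. Hence $\sigma_\ell\le e^C\sum_{\ell'<\ell}\alpha_{\ell'}$, and the bound on $\kappa_\ell$ follows.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}

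\subsection{Proof of Theorem~\ref{thm:hard}}

\paragraph{The class.}
Fix rational $\lambda\in(0,1/2)$ and $q\in(0,1)$. The parameters are $\theta\in(-1,1)$ and $\zeta\in(0,1)^{d-1}$. The hidden state is $s\in\{-1,1\}$. Each round is of one of two types, whatever the action.
\begin{itemize}
\item With probability $1-q$, the learner sees a uniform sign $\varepsilon$ and earns nothing. The next state is drawn with mean $\lambda s+(1-\lambda)\varepsilon/2$.
\item With probability $q$ there is a \emph{payout}. The learner sees independent bits $c_1,c_2$ with means $\frac12+\frac s4$ and $\frac12+\frac\theta4$. Action $a\in\{1,2\}$ earns $c_a$. The next state is uniform.
\end{itemize}
Every observation also contains $d-1$ independent bits with means $\zeta_i$. All entries are positive polynomials in $(\theta,\zeta)$.

Let $\F$ be the union of these families over $\lambda$ and $q$. In each family, the map from parameters to instances is locally Lipschitz. Its inverse is Lipschitz, because $\theta$ and $\zeta$ are affine functions of the predictions. So it preserves Hausdorff dimension, and $\dim\F=d$.

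Let $x$ be the posterior mean of the state. A payout resets $x$ to $0$, and a sign $\varepsilon$ maps it to $\lambda x+(1-\lambda)\varepsilon/2$. Actions affect nothing but the reward. So the optimal policy plays action $1$ when $x>\theta$ and action $2$ when $x<\theta$, and a wrong action adds $q|x-\theta|/4$ to the regret.

\paragraph{A Cantor set of thresholds.}
Let $\nu$ be the law of $(\theta,\zeta)$ when $\zeta$ is uniform and, independently,
\[
\theta=\tfrac{1-\lambda}2\sum_{i\ge1}\lambda^{i-1}\varepsilon_i
\]
with independent uniform signs $\varepsilon_i$. Let $x_T$ be the sum of the first $T$ terms. Then $\theta-x_T$ has the sign of $\varepsilon_{T+1}$ and absolute value at least $(1-2\lambda)\lambda^T/2$.

Put $\alpha=\ln2/\ln(1/\lambda)$. The separation just noted shows that a ball of radius $t$ has $\nu$-measure at most $Ct^{d-1+\alpha}$. So every set of positive $\nu$-measure has dimension at least $d-1+\alpha$.

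\paragraph{Digit $T+1$ cannot be learned in time.}
Let $n=\lfloor\lambda^{-2T}\rfloor$. For $T+1<t\le n$, let $H_t$ be the event that round $t$ is immediately preceded by a payout and then the signs $\varepsilon_T,\dots,\varepsilon_1$. It has probability $q((1-q)/2)^T$, and on it $x=x_T$. Start from a uniform state, and let $e_T(\theta,\zeta)\in[0,1]$ be the average over these $t$ of the probability of a wrong action given $H_t$. Then, for large $T$,
\begin{equation}\label{eq:cantor}
\reg_{(\theta,\zeta),n}\ge c\,n\,\big(\lambda(1-q)/2\big)^T\,e_T(\theta,\zeta).
\end{equation}

Let $\theta'$ be obtained by flipping $\varepsilon_{T+1}$. It has the same events $H_t$, the opposite correct action on them, and $|\theta-\theta'|\le\lambda^T$. Only the bits $c_2$ depend on $\theta$. So, given $H_t$, the KL divergence between the two laws of the history is at most $n\lambda^{2T}/3\le1/3$. By Pinsker's inequality, $e_T(\theta,\zeta)+e_T(\theta',\zeta)\ge1/2$.

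The flip preserves $\nu$, so $\int e_T\,d\nu\ge1/4$. By the reverse Fatou lemma, $\limsup_Te_T\ge1/4$ on a set of positive $\nu$-measure. On this set, Eq.~\eqref{eq:cantor} gives
\[
\ex\ge\frac{1-\alpha}2-\frac{\ln(1/(1-q))}{2\ln(1/\lambda)} .
\]
Given $\beta$, choose $\lambda$ so that $\alpha$ is below $1-2\beta$ and arbitrarily close to it. Then choose $q$ so small that the right side exceeds $\beta$. This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a unit vector $e$. Let $j\in\{0,\dots,J\}$ maximize $D_{2^{-j}}(\theta,e)$. Put
\[
\delta=2^{-j},\qquad M=D_\delta(\theta,e),\qquad\theta_\pm=\theta\pm\delta e,\qquad\Gamma=\comp(\theta,4^{J-1})+1+B.
\]
It suffices to show $M\le CJ^2\Gamma$.

We will choose an integer $k\ge1$ and then $\gamma\in(0,1)$, both depending only on the chart. The constants $C$ in the next two paragraphs do not depend on them. Put $K=B+(\Gamma+B)/\gamma$. If $j<k$, then $M\le C2^k$ because $\rho$ is Lipschitz. If $M<Kj^2$ we are also done. So assume $j\ge k$ and $M\ge Kj^2$. Then Lemma~\ref{lem:key} applies with $j$ in place of $J$ and $\eta=1$, both to $K$-plans and to optimal plans.

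\paragraph{Optimal plans for $\theta$ lose $O(M)$ at $\theta_\pm$.}
For optimal plans, Lemma~\ref{lem:key} gives $\sigma_{4^j}\le CM$. By Eq.~\eqref{eq:bend}, the losses of an optimal plan over $4^j$ rounds at $\theta_+$ and $\theta_-$ sum to at most $M+C(B+\sigma_{4^j})\le CM$. The loss over any stretch of rounds is at least $-B$. So each of the two losses is at most $CM$, over any horizon up to $4^j$.

\paragraph{Truncating a good algorithm.}
Let $\ell=4^{j-k}\le4^{J-1}$. For large $k$ we have $\dist(\theta,\theta_\pm)\le2^k\delta=\ell^{-1/2}$. By Eq.~\eqref{eq:comp}, some algorithm has loss at most $\Gamma$ over $\ell$ rounds from $z_0$, at each of $\theta,\theta_+,\theta_-$. It is a mixture of finitely many deterministic policies.

Define the \emph{gap} of an action after a past $z$ as the amount by which it falls short of the maximum in Eq.~\eqref{eq:bellman} for $\theta$, at the belief $b_\theta(z)$. Gaps are nonnegative. By telescoping, their expected sum under $\theta$ is at most $\Gamma+B$.

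Modify the algorithm as follows. The first time its action would bring the total gap above $(\Gamma+B)/\gamma$, \emph{switch} to greedy play for $\theta$ instead. Also play greedily after round $\ell$. Each modified deterministic policy is a $K$-plan for $\theta$, with potential equal to $h_\theta$ at the current belief plus the gap accumulated so far.

By Markov's inequality, a switch has probability at most $\gamma$ under $\theta$. By Eq.~\eqref{eq:chi} and Cauchy--Schwarz, it has probability at most $C\sqrt\gamma$ under $\theta_\pm$. After a switch, greedy play loses at most $CM$, while the original algorithm would have lost at least $-B$. So the modified algorithm has loss at most $\Gamma+C\sqrt\gamma M$ at each of $\theta_\pm$. Averaging Eq.~\eqref{eq:bend} over the mixture,
\[
4^{-k}M=\ell\big(\rho(\theta_+)+\rho(\theta_-)-2\rho(\theta)\big)\le2\Gamma+C\sqrt\gamma M+C(K+4^{-k}\sigma_\ell).
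\]
For $K$-plans, Lemma~\ref{lem:key} gives $\sigma_\ell\le C(j\sqrt{KM}+2^{-k}M)$. Hence
\[
M\le C4^kK+Cj\sqrt{KM}+C\big(2^{-k}+4^k\sqrt\gamma\big)M .
\]

\paragraph{Conclusion.}
Choose $k$ and then $\gamma$ so that the last term is at most $M/2$. Then $M\le C'Kj^2\le C''J^2\Gamma$, with constants that depend only on the chart. \qed

\section{Proofs for the Upper Bound}\label{app:upper}

In this appendix constants may depend on $f$. At the start of any step, the hidden state has some conditional distribution given the history. By Lemma~\ref{lem:basic}(c), at the cost of a constant factor we may analyze the step as if it started from the past that the algorithm uses for it. From a past, $f$ and $\theta^\star$ generate the same law.

\subsection{Proof of Lemma~\ref{lem:test}}

We may assume that $J$ is large, and in particular $J\ge j^\star$. Let $T=J^2$. We have $L_{\theta^\star}=L_f$ and $\E_f[Q/L_f]=1$. So the cell $E_{j^\star}$ fails the test with probability at most $4^{-J}$.

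Let $g$ lie in an earlier cell, so that $\dist(f,g)>0$. By continuity, there are a finite word $x$ and an action $a$ such that $f$ and $g$ predict differently for $a$ after every past ending in $x$. Every word has positive probability under uniform actions. So, from every past, the two laws of the next $|x|+1$ rounds differ. Their Hellinger affinity is continuous in the past, and hence bounded away from $1$.

Conditioning block by block gives $\E_f\sqrt{L_g/L_f}\le C_ge^{-2c_gT}$ for some $c_g>0$. Therefore
\[
\Pr\big(L_g\ge e^{-2c_gT}L_f\big)\le C_ge^{-c_gT}.
\]
For all $g'$ in a neighborhood of $g$ we have $|\ln p_{g'}-\ln p_g|\le c_g$ uniformly, and so $L_{g'}\le e^{c_gT}L_g$. Finitely many such neighborhoods cover the earlier cells. Thus there is $c>0$ such that, with probability at least $1-Ce^{-cT}$, all points of the earlier cells have likelihood at most $e^{-cT}L_f$.

Fix $i$ with $|\ln p_{g_i}-\ln p_f|\le c/2$ uniformly. Then $Q\ge2^{-i}e^{-cT/2}L_f$. For large $J$ we have $e^{-cT/2}\le2^{-i}4^{-J}$, so on the event above all earlier cells fail the test. Finally, $e^{-cJ^2}\le C4^{-J}$. \qed

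\subsection{Proof of Lemma~\ref{lem:est}}

Let $m=4^J$ and $\Lambda=\Lambda_J$. The data come from $m/4$ rounds of a plan of the cell. Let $\theta_1$ be the net point of a cube containing $y^\star$. Then $\Lambda(\theta_1)\le\Lambda(\theta^\star)$ and $m|y_1-y^\star|^2\le r$.

Fix a net point $\theta=(y,\zeta)$, and consider the next $N$ observations after any word. Each prediction in (C2) is a ratio of two probabilities of events in this block, and both are bounded below. So the laws of the block under $\theta$ and $\theta_1$ are at total variation distance at least $c|y-y_1|$. Their affinity is at most $1-c|y-y_1|^2$. Multiplying over blocks,
\[
\E_{\theta_1}\sqrt{L'_\theta/L'_{\theta_1}}\le Ce^{-cm|y-y_1|^2}.
\]
The event $\hat\theta=\theta$ implies $\sqrt{L'_\theta/L'_{\theta_1}}\ge(\Lambda(\theta)/\Lambda(\theta_1))^2$. By Markov's inequality,
\[
\Pr\nolimits_{\theta_1}(\hat\theta=\theta)\le C\big(\Lambda(\theta_1)/\Lambda(\theta)\big)^2e^{-cm|y-y_1|^2}.
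\]
By (C1) and Eq.~\eqref{eq:chi}, the law of the data under $\theta^\star$ has bounded $\chi^2$-divergence from its law under $\theta_1$. Cauchy--Schwarz gives
\[
\Pr\nolimits_{\theta^\star}(\hat\theta=\theta)\le C\,\frac{\Lambda(\theta^\star)}{\Lambda(\theta)}\,e^{-cm|y-y^\star|^2}.
\]

Let $W=m|\hat y-y^\star|^2$. The net keeps one point for each cube of side $m^{-1/2}$. Summing over the net and using $\Lambda\ge1$,
\[
\E\big[\Lambda(\hat\theta)(1+W)\big]\le C\Lambda(\theta^\star),\qquad\Pr(W>x)\le C\Lambda(\theta^\star)e^{-cx}.
\]
The second bound gives $\E W\le C(1+\ln\Lambda(\theta^\star))\le CJ$. The lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

The case $d=0$ follows from Eq.~\eqref{eq:plan}, so let $d\ge1$.

\paragraph{The reward of a plan is nearly affine.}
Let $\omega=\omega_\theta$ and $\psi=\E_\theta^\omega X_m/m$. We claim that, for all $\theta+v\in\ball_4$,
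\begin{equation}\label{eq:affine}
\big|V_m(\theta+v,\omega)-m\rho(\theta)-m\,\psi\cdot v\big|\le C\Lambda_J(\theta)(1+m|v|^2).
\end{equation}
This is trivial if $|v|>1$. Otherwise let $\ell$ be the largest dyadic number not exceeding $\min\{m,|v|^{-2}\}$.

Let $e_1,\dots,e_d$ attain the minimum in Eq.~\eqref{eq:Lambda}. Apply Lemma~\ref{lem:key} with $K=B$, $M=B\Lambda_J(\theta)$ and $\eta=1$. It gives $\sigma_\ell+\kappa_\ell\le C\Lambda_J(\theta)$ in each direction $e_i$. The vector $\ell\psi$ is an average of vectors $\E_\theta^{\omega w}X_\ell$. So the definition of $\kappa_\ell$ and Eq.~\eqref{eq:change} give, for every $w$,
\[
\big|\E^{\omega w}_{\theta+v}X_\ell-\ell\psi\big|\le C\Lambda_J(\theta)\sqrt\ell .
\]
Summing over $m/\ell$ blocks gives $|\E^\omega_{\theta+v}X_m-m\psi|\le C\Lambda_J(\theta)(\sqrt m+m|v|)$. Substituting into Eq.~\eqref{eq:expand} proves Eq.~\eqref{eq:affine}.

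\paragraph{Comparing two slopes.}
Let $\psi'$ be the corresponding vector for $\theta'$. By (C1), the $\zeta$-components of $\psi$ and $\psi'$ vanish. Also, $F=V_m(\cdot,\omega_\theta)/m$ and $F'=V_m(\cdot,\omega_{\theta'})/m$ depend only on the $y$-coordinate.

Let $t$ be the least dyadic number that is at least $\max\{2^{-J},2\sqrt d\,|y-y'|\}$. If $t>1$ the lemma is trivial, so assume $t\le1$. Put $\mathcal E=(\Lambda_J(\theta)+\Lambda_J(\theta'))t^2$. Let $x\in\ball_2$ have $y$-coordinate within $t$ of $y$. Applying Eq.~\eqref{eq:affine} with displacements in $y$ only,
\[
F(x)=\rho(\theta)+\psi\cdot(x-\theta)+O(\mathcal E),\qquad F'(x)=\rho(\theta)+\Delta+\psi'\cdot(x-\theta)+O(\mathcal E),
\]
where $\Delta=\rho(\theta')+\psi'\cdot(\theta-\theta')-\rho(\theta)$. Moreover $F,F'\le\rho+B/m\le\rho+O(\mathcal E)$.

The inequality $F(\theta')\le\rho(\theta')+O(\mathcal E)$ gives
\begin{equation}\label{eq:slope}
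\Delta\ge(\psi'-\psi)\cdot(\theta-\theta')-O(\mathcal E)\ge-\frac{t|\psi'-\psi|}{2\sqrt d}-O(\mathcal E).
\end{equation}
Choose $e\in\{\pm e_1,\dots,\pm e_d\}$ with $(\psi'-\psi)\cdot e\ge|\psi'-\psi|/\sqrt d$. Since $D_t(\theta,e)\le\Lambda_J(\theta)$, we have
\[
F'(\theta+te)+F(\theta-te)\le2\rho(\theta)+O(\mathcal E).
\]
Hence $\Delta+t|\psi'-\psi|/\sqrt d\le O(\mathcal E)$. Together with Eq.~\eqref{eq:slope}, this gives $t|\psi'-\psi|=O(\mathcal E)$, and then $\Delta\ge-O(\mathcal E)$. So $F'(\theta)\ge\rho(\theta)-O(\mathcal E)$. Finally, $mt^2\le C(1+m|y-y'|^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Consider an epoch $J\ge2$. Step 1 loses at most $J^2$. By Lemma~\ref{lem:test}, the event that $j_J\ne j^\star$ or $j_{J-1}\ne j^\star$ contributes at most $C$ to the expected loss of Step 3. On the complementary event, Lemma~\ref{lem:basic}(c) and Lemma~\ref{lem:stable} bound the conditional loss of Step 3 by
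\[
C\big(\Lambda_J(\theta^\star)+\Lambda_J(\hat\theta)\big)\big(1+4^J|\hat y-y^\star|^2\big).
\]
By Lemma~\ref{lem:est}, the expected loss of the whole epoch is at most $CJ\Lambda_J(\theta^\star)$.

Now let $J=\lfloor\log_4n\rfloor+1$. Round $n$ occurs by the end of epoch $J$, and the loss over the remaining rounds up to that time is at least $-C$. Since $\Lambda_J$ is nondecreasing in $J$, summing over epochs proves Eq.~\eqref{eq:upper}.

Equivalent instances have the same complexity, and $4^{J-1}\le n$. So Theorem~\ref{thm:lower} gives $\Lambda_J(\theta^\star)\le CJ^2(1+\comp(f,n))$, which completes the proof. \qed

\section{Proof of Proposition~\ref{prop:cells}}\label{app:cells}

Fix an analytic family with $d$ parameters. A past is \emph{eventually periodic} if it has the form $x^\infty x'=\cdots xxxx'$, where $x,x'$ are finite words and $x$ is nonempty. Such pasts are countable and dense in $Z$.

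A \emph{probe} is a function $\theta\mapsto p_\theta(o\mid z,a)$ with $z$ eventually periodic. The belief $b_\theta(x^\infty)$ is the normalized left Perron vector of the positive matrix obtained by multiplying along $x$. The Perron eigenvalue is simple, so probes are real-analytic.

\subsection{Probes Span the Directions That an Optimal Plan Reveals}

Fix $\theta_0$, and let $1/B$ be its smallest entry. The optimal plans for $\theta_0$ form a nonempty compact metrizable space in the product topology. The maps $\omega\mapsto\omega o$ are continuous on it, and $a(\omega)$ is locally constant. By Zorn's lemma, it has a minimal nonempty compact subset $\Omega$ that is invariant under these maps. Minimality implies that
\begin{equation}\label{eq:dense}
\{\omega w:|w|\ge n\}\text{ is dense in }\Omega\qquad\text{for all }\omega\in\Omega\text{ and }n\ge0 .
\end{equation}
Let $H$ be the span of the gradients $\nabla p_{\theta_0}(o\mid\omega)$ over $\omega\in\Omega$ and $o\in O$.

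\begin{lemma}\label{lem:witness}
For every $\bar\omega\in\Omega$ there are eventually periodic pasts $z_n\to z(\bar\omega)$ such that $\nabla p_{\theta_0}(o\mid z_n,a(\bar\omega))\in H$ for all $n$ and $o$.
\end{lemma}

\begin{proof}
Let $\partial_1,\dots,\partial_k$ be the derivatives at $\theta_0$ along a basis of $H^\perp$. Put
\[
\xi(z)=\big(b_{\theta_0}(z),\partial_1b(z),\dots,\partial_kb(z)\big).
\]
This is continuous in $z$ by Lemma~\ref{lem:basic}(b). Define linear maps and subspaces
\begin{align*}
T_{a,o}(b,\beta_1,\dots,\beta_k)&=\big(bM_{a,o},\ (\beta_iM_{a,o}+b\,\partial_iM_{a,o})_{i\le k}\big),\\
L_a&=\big\{(b,\beta_1,\dots,\beta_k):(\beta_iM_{a,o}+b\,\partial_iM_{a,o})\one=0\text{ for all }i,o\big\}.
\end{align*}
Then $\xi(z)\in L_a$ exactly when $\nabla p_{\theta_0}(o\mid z,a)\in H$ for all $o$. In that case the denominator of the Bayes update has zero derivatives $\partial_i$. So $\xi(z(a,o))$ is a positive multiple of $T_{a,o}\xi(z)$.

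For a word $x=(a_1,o_1)\cdots(a_n,o_n)$, put $T_x=T_{a_n,o_n}\cdots T_{a_1,o_1}$. For an action $a=a_{n+1}$, let $L_{x,a}$ be the subspace of those $\xi$ with $T_{a_j,o_j}\cdots T_{a_1,o_1}\xi\in L_{a_{j+1}}$ for $j=0,\dots,n$. Let $x(\omega,w)$ be the word of actions and observations that $\omega$ produces when it observes $w$. Induction on the length gives two facts.
\begin{enumerate}[label=(\roman*)]
\item If $\xi(z)\in L_{x,a}$, then $\xi(zx)$ is a positive multiple of $T_x\xi(z)$ and lies in $L_a$.
\item For $\omega\in\Omega$ and any $w$, we have $\xi(z(\omega))\in L_{x(\omega,w),a(\omega w)}$.
\end{enumerate}

Choose a nonempty relatively open $U\subset\Omega$ for which $W=\operatorname{span}\{\xi(z(\omega)):\omega\in U\}$ has the least dimension. Every nonempty open subset of $U$ gives the same span. Fix $\omega\in U$. For each $w$, the plans in $U$ that produce the same word $x(\omega,w)$ and the same next action form a neighborhood of $\omega$. So (ii) gives
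\begin{equation}\label{eq:W}
W\subset L_{x(\omega,w),a(\omega w)}\qquad\text{for all }w .
\end{equation}

By Eq.~\eqref{eq:dense}, there is a nonempty word $w_0$ with $\omega w_0\in U$. Let $x=x(\omega,w_0)$. The plans $\omega'\in U$ with $x(\omega',w_0)=x$ and $\omega'w_0\in U$ form a neighborhood of $\omega$. For each of them, (i) and (ii) give $T_x\xi(z(\omega'))\in W$. Hence $T_xW\subset W$.

By (i), Eq.~\eqref{eq:W} and induction, $\xi(z(\omega)x^n)\in W$ for all $n$. By continuity, $\xi(x^\infty)\in W$. Using (i) and Eq.~\eqref{eq:W} again,
\[
\xi\big(x^\infty x(\omega,w)\big)\in L_{a(\omega w)}\qquad\text{for all }w .
\]
Finally, by Eq.~\eqref{eq:dense}, choose words $w_n$ with $|w_n|\to\infty$, $\omega w_n\to\bar\omega$ and $a(\omega w_n)=a(\bar\omega)$. The past $z_n=x^\infty x(\omega,w_n)$ shares its last $|w_n|$ letters with $z(\omega w_n)$. So $z_n\to z(\bar\omega)$.
\end{proof}

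\subsection{Construction of the Cells}

It suffices to cover one analytic family, up to equivalence, by countably many cells. We use induction on its number $d$ of parameters. If $d=0$, the single instance with any optimal plan is a cell.

Call $\theta_0$ \emph{generic} if the Jacobian of every finite tuple of probes attains, at $\theta_0$, its maximal rank over the family.

\paragraph{Non-generic points.}
These lie in the zero sets of countably many nonzero analytic functions, namely minors of the Jacobians. Suppose a nonzero analytic function vanishes at a point. Then the function itself, or one of its higher partial derivatives, vanishes there with nonzero gradient. By the implicit function theorem, the non-generic points are therefore covered by countably many analytic subfamilies with $d-1$ parameters. The induction hypothesis applies to them.

\paragraph{Countably many charts.}
Consider all maps to $\R^d$ formed by a tuple $\Phi$ of $r$ probes followed by $d-r$ of the original coordinates. There are countably many. Each is a local analytic diffeomorphism on the open set where its Jacobian is invertible. Cover that set by the unit balls of countably many charts, whose coordinates $(y,\zeta)$ equal this map up to translation and scaling. We call them the $\Phi$-charts. Every point where $\nabla\Phi$ has rank $r$ lies in the unit ball of a $\Phi$-chart.

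Suppose $\theta_0$ is generic, $\nabla\Phi(\theta_0)$ has rank $r$, and $\pi$ is a probe whose gradient at $\theta_0$ lies in the span of $\nabla\Phi(\theta_0)$. Then $(\Phi,\pi)$ has rank at most $r$ everywhere. So in any $\Phi$-chart $\nabla_\zeta\pi=0$, and
\begin{equation}\label{eq:factor}
\pi\text{ depends only on }y\text{ in }\ball_4 .
\end{equation}
This property passes to pointwise limits of such probes.

\paragraph{Generic points with redundant parameters.}
Suppose the gradients of all probes at a generic $\theta_0$ span only $r<d$ dimensions. Choose $\Phi$ to give a basis. By Eq.~\eqref{eq:factor} and the density of eventually periodic pasts, all predictions depend only on $y$. So $\theta_0$ is equivalent to a point in the slice $\zeta=0$ of a $\Phi$-chart. There are countably many such slices, and the induction hypothesis applies to them.

\paragraph{The remaining generic points.}
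Now some $d$ probes form local coordinates near $\theta_0$. Probes are Lipschitz with respect to $\dist$, so $d\le\dim\F$.

Take $\Omega$ and $H$ as above. The gradients of the probes supplied by Lemma~\ref{lem:witness} lie in $H$, and by continuity they span it. Choose $\Phi$ among these probes to give a basis of $H$, and choose a $\Phi$-chart with $\theta_0\in\ball_1$. The constant $B$ of this chart is at least that of $\theta_0$, so the plans in $\Omega$ are still optimal. By Eq.~\eqref{eq:factor} and Lemma~\ref{lem:witness}, each of them satisfies (C1).

In this chart $H=\R^r\times\{0\}$. Fix a unit vector $v\in\R^r$. The plans in $\Omega$ with $v\cdot\nabla_yp_{\theta_0}(o\mid\cdot)\ne0$ for some $o$ form a nonempty open set. By Eq.~\eqref{eq:dense}, every plan in $\Omega$ reaches this set. By compactness of $\Omega$ and of the unit sphere, there is $N$ such that each $\omega\in\Omega$ satisfies the following with $\theta=\theta_0$:
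\begin{equation}\label{eq:excite}
\max_{|w'|<N}\ \max_o\ \big|v\cdot\nabla_yp_\theta(o\mid\omega ww')\big|\ge2|v|/N\qquad\text{for all }w\in O^*,\ v\in\R^r .
\end{equation}

For each such chart and each $N$, consider the pairs $(\theta,\omega)$ where $\theta\in\ball_1$ and $\omega$ is an optimal plan for $\theta$ that satisfies (C1) and Eq.~\eqref{eq:excite}. All these conditions are closed, since $\rho$ is continuous. So the pairs form a compact set, and its projection to $\ball_1$ is compact. For each $\theta$ in the projection, select such a plan $\omega_\theta$.

Cover the projection by finitely many compact subsets $E$ of diameter at most $\eta$. For $\theta,\theta_1,\theta_2\in E$ and any $w$, Taylor's theorem and (C1) give
\[
p_{\theta_1}(o\mid\omega_\theta w)-p_{\theta_2}(o\mid\omega_\theta w)=(y_1-y_2)\cdot\nabla_yp_\theta(o\mid\omega_\theta w)+O(\eta|y_1-y_2|).
\]
For small $\eta$, Eq.~\eqref{eq:excite} therefore implies (C2). This produces countably many cells that cover all remaining generic points. \qed

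\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

Fix a chart with $d\ge1$ parameters.

\subsection{Total Curvature along a Line}

\begin{lemma}\label{lem:line}
Let $e$ be a unit vector, and let $\theta_0\in\ball_1$ be orthogonal to $e$. Write $D_u(x)=D_u(\theta_0+xe,e)$. For $J\ge1$ and $\delta=2^{-J}$,
\[
\delta\sum_{x\in\delta\mathbb Z,\ |x|<3}|D_\delta(x)|\le CJ^2 ,
\]
where $C$ depends only on the chart.
\end{lemma}

\begin{proof}
Let $A$ be the left side. All sums over $x$ are over the same grid. Extend $|D_\delta|$ by zero to $\delta\mathbb Z$. Let $D^*(x)$ be the largest of its averages over grid intervals centered at $x$. Put $\eta(x)=\min\{1,3-|x|\}\ge\delta$.

For an integer $k\ge1$ with $k\delta\le\eta(x)$, summing second differences twice gives
\begin{equation}\label{eq:triangle}
D_{k\delta}(x)=\sum_{|i|<k}\frac{k-|i|}{k^2}\,D_\delta(x+i\delta).
\end{equation}
This is a convex combination of centered averages, so it is at most $D^*(x)$. Thus Lemma~\ref{lem:key} applies at $\theta_0+xe$ with $K=B$, $M=BJ^2+D^*(x)$ and $\eta=\eta(x)$.

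Eq.~\eqref{eq:kappa} with $u=\delta$ and $\ell=4^J$ gives $D_\delta(x)\ge-C-C\sigma_{4^J}$. When $D_\delta(x)<0$, the last term in Lemma~\ref{lem:key} vanishes. Hence
\[
D_\delta(x)^-\le C\big(J^2+J\sqrt{D^*(x)}+1/\eta(x)\big).
\]

We have $\delta\sum_x1/\eta(x)\le CJ$. The Hardy--Littlewood maximal inequality gives
\[
\delta\,\#\{x:D^*(x)>t\}\le\min\{6,CA/t\}.
\]
Integrating against $dt/(2\sqrt t)$ gives $\delta\sum_x\sqrt{D^*(x)}\le C\sqrt A$. Finally, $\delta\sum_xD_\delta(x)$ telescopes to a difference of two slopes of $\rho$, so it is at most $C$. Therefore
\[
A=\delta\sum_xD_\delta(x)+2\delta\sum_xD_\delta(x)^-\le C\big(J^2+J\sqrt A\big),
\]
and so $A\le CJ^2$.
\end{proof}

\subsection{From Lines to Hausdorff Dimension}

\begin{lemma}\label{lem:haus}
For $\gamma\in(0,1)$, the set
\[
Y_\gamma=\big\{\theta\in\ball_1:\limsup_{J\to\infty}J^{-1}\log_2\Lambda_J(\theta)>\gamma\big\}
\]
has Hausdorff dimension at most $d-\gamma$.
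\end{lemma}

\begin{proof}
Suppose not, and pick $s$ with $d-\gamma<s<\dim Y_\gamma$. Frostman's lemma \citep[Theorem 8.8]{mattila} says that a Borel set in $\R^d$ of dimension greater than $s$ carries a probability measure that gives each ball of radius $t$ mass at most $Ct^s$. Let $\nu$ be such a measure on the Borel set $Y_\gamma$. We average over directions, as in the energy proof of Marstrand's projection theorem.

Let $\delta=2^{-j}$ with $j$ large. For a unit vector $e$, put
\[
Y_j(e)=\{\theta\in\ball_1:D_\delta(\theta,e)>\delta^{-\gamma}\}.
\]
Take a $\delta^2$-net of the unit ball of $e^\perp$ with $O(\delta^{-2(d-1)})$ points. Each $\theta\in Y_j(e)$ is within $2\delta^2$ of a point $\theta_0+xe$, where $\theta_0$ is in the net, $x\in\delta^2\mathbb Z$ and $|x|\le1$. Since $\rho$ is Lipschitz, on that line $D_\delta(x)\ge\delta^{-\gamma}-C\ge\delta^{-\gamma}/2$.

On the same line, let $\mu$ give mass $\delta^2|D_{\delta^2}(x')|$ to each $x'\in\delta^2\mathbb Z\cap(-3,3)$. By Lemma~\ref{lem:line}, its total mass is at most $Cj^2$. By Eq.~\eqref{eq:triangle} with spacing $\delta^2$ and $k=1/\delta$,
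\[
\mu([x-\delta,x+\delta])\ge\delta D_\delta(x)\ge\delta^{1-\gamma}/2 .
\]
So on each line these points $x$ are covered by $Cj^2\delta^{\gamma-1}$ intervals of length $\delta$.

Hence $Y_j(e)$ splits into at most $Cj^2\delta^{\gamma-1-2(d-1)}$ Borel pieces. Each lies in a cylinder parallel to $e$, of length $C\delta$ and radius $C\delta^2$. By Cauchy--Schwarz over the pieces,
\[
\nu(Y_j(e))^2\le Cj^2\delta^{\gamma-1-2(d-1)}\,(\nu\times\nu)\big\{|\theta-\theta'|\le C\delta,\ |\mathrm{proj}_{e^\perp}(\theta-\theta')|\le C\delta^2\big\}.
\]
For a uniformly random $e$ and $v\ne0$, the event $|\mathrm{proj}_{e^\perp}v|\le C\delta^2$ has probability at most $C(\delta^2/|v|)^{d-1}$. Since $s>d-1$, summing over dyadic shells gives
\[
\int_{|\theta'-\theta|\le C\delta}|\theta-\theta'|^{1-d}\,d\nu(\theta')\le C\delta^{s-d+1}.
\]
Therefore $\E_e\,\nu(Y_j(e))^2\le Cj^2\,2^{-j(s+\gamma-d)}$.

It follows that $\sum_j\nu(Y_j(e))<\infty$ for almost every $e$. A uniformly random orthonormal basis almost surely consists of such directions. Fix one such basis. By the Borel--Cantelli lemma, $\nu$-almost every $\theta$ has $D_{2^{-j}}(\theta,e_i)\le2^{\gamma j}$ for all $i$ and all large $j$. Then $\Lambda_J(\theta)=O(2^{\gamma J})$, which contradicts $\nu(Y_\gamma)=1$.
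\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
By Eq.~\eqref{eq:upper},
\[
2\ex(f)\le\limsup_{J\to\infty}J^{-1}\log_2\Lambda_J(\theta^\star)\le1 .
\]
Suppose $\ex(f)\ge\beta>0$. Then the chart of $\theta^\star$ has $d\ge1$, and $\theta^\star\in Y_\gamma$ for all $\gamma\in(0,2\beta)$. By Lemma~\ref{lem:haus}, the points with this property in a given cell have dimension at most $d-2\beta\le\dim\F-2\beta$.

A chart is Lipschitz from $\ball_1$ to $(\F,\dist)$, equivalent instances are at distance zero, and there are countably many cells. So the same bound holds for $\{f\in\F:\ex(f)\ge\beta\}$.
\end{proof}

\section{Helper Lemma: Proof of Lemma~\ref{lem:basic}}\label{app:helper}

\paragraph{Item (a).}
Let $U$ be the optimal value with discount $\gamma<1$. It is a supremum of linear functions of the belief. So it extends to a positively homogeneous, subadditive function on nonnegative row vectors. It satisfies
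\[
U(b)=\max_a\sum_o\big[(bM_{a,o}\one)R(a,o)+\gamma U(bM_{a,o})\big].
\]
Let $b$ maximize $U$ over beliefs, with maximizing action $a$. Let $b'$ be any belief. The vectors $bM_{a,o}-\epsilon b'M_{a,o}$ are nonnegative, and their total mass over $o$ is $1-\epsilon$. By subadditivity,
\[
U(b)\le1+\epsilon\gamma\sum_oU(b'M_{a,o})+(1-\epsilon)U(b)\le1+\epsilon U(b')+(1-\epsilon)U(b).
\]
So $U-\inf U$ takes values in $[0,B]$, where the infimum is over beliefs. By Tychonoff's theorem, $U-\inf U$ converges pointwise and $(1-\gamma)\inf U$ converges, along a subnet as $\gamma\uparrow1$. Call the limits $h_f$ and $\rho(f)$. The maximum and the sum are over finite sets, so Eq.~\eqref{eq:bellman} holds.

By telescoping, every policy earns at most $m\rho(f)+B$ in $m$ rounds, and greedy play earns at least $m\rho(f)-B$. This proves the claims about the loss.

\paragraph{Item (b).}
Represent a positive belief $b$ by $u=\ln b$ in $X=\R^{\St}/\R\one$, with norm $\max u-\min u$. For a letter $x=(a,o)$, the Bayes update is $F_x(u)=\ln(e^uM_x)$. Its Jacobian is the stochastic matrix whose row $s'$ is
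\[
s\mapsto b(s)M_x(s,s')/(bM_x)(s') .
\]
Every row dominates $\epsilon b$, so $F_x$ is a $(1-\epsilon)$-contraction of $X$.

Define $\mathcal G$ on $C(Z,X)$ by $(\mathcal Gu)(zx)=F_x(u(z))$. It is a contraction, and its unique fixed point gives $b_f$. Every updated belief has entries at least $\epsilon$. In an analytic family, $\mathcal G$ is a composition operator with smooth finite-dimensional maps over the compact space $Z$, so it is $C^\infty$ in $(\theta,u)$. By the implicit function theorem, its fixed point is $C^\infty$ in $\theta$.

\paragraph{Item (c).}
By (b), $b_f(z)=\epsilon b+(1-\epsilon)b'$ for some belief $b'$. For a fixed policy, both the probability of an event and $\mathrm{loss}+B$ are nonnegative affine functions of the initial belief. So their value at $b_f(z)$ is at least $\epsilon$ times their value at $b$. \qed

\end{document}
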